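# How Far Is Refinement from a Lattice? The Size and the Price of Suprema of Channels

Claude

*Autonomous unpublished manuscript*

**Abstract:** Two channels always have a supremum under max-case refinement, but not always under average-case refinement. We quantify both facts, in the worst case over pairs of finite channels with $n$ secrets and at most $m$ outputs. The max-case supremum needs $\Theta(m^{2\lfloor (n-1)/2\rfloor})$ outputs for fixed $n\ge5$, and $\Theta(\varphi^{2m}/\sqrt m)$ outputs for unrestricted $n$, where $\varphi$ is the golden ratio. In the average case, we study the least factor within which one common refinement can match the leakage of all the others. For additive leakage, this factor is $\Theta(m)$ for $n=3$, $\Theta(m^{n-1})$ for fixed odd $n\ge5$, and $\Theta(\varphi^{2m}/\sqrt m)$ for unrestricted $n$. For multiplicative leakage, with non-negative gains and unrestricted $m$, it is $\Theta(\sqrt n)$.

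**Keywords:** quantitative information flow; refinement; Blackwell order; lattices; polytopes

## 1. Introduction

A system that handles sensitive data often has to satisfy several requirements at once. Suppose that one authority has approved a mechanism $A$ and another has approved a mechanism $B$. A curator who answers to both may deploy any *common refinement*, that is, any mechanism that is a post-processing of $A$ and also a post-processing of $B$. She would like to choose the most informative one, which is the supremum of $A$ and $B$ in the average-case refinement order $\sqsubseteq^{\rm avg}$.

This supremum need not exist [3,5]. Chatzikokolakis, Fernandes and Palamidessi [1] introduced a weaker, max-case order $\sqsubseteq^{\max}$ and proved that it is a lattice, leaving open how hard its suprema are to construct. By results of Kim and Obara [6], $A\sqsubseteq^{\max}B$ holds exactly when the additive leakage of $B$ is bounded by some constant times that of $A$, for all adversaries. The lattice theorem of [1] can therefore be read as saying that average-case suprema exist *up to a finite factor*.

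We ask how far this theorem can be improved. Can the supremum be kept small? Can the factor be kept small, so that one deployment serves every user of the data reasonably well? The following example shows what can go wrong.

**Example 1.** *The secret is a point of the plane $\mathbb F_p^2$, for a prime $p$. Channel $A$ outputs a uniformly random line $\{(a,sa+t):a\in\mathbb F_p\}$ through the secret. Channel $B$ outputs a uniformly random parabola $\{(a,a^2+sa+t):a\in\mathbb F_p\}$ through it.*

*Evaluating either curve at $a=i$ gives the same channel $D_i$. It returns the second coordinate of the secret if the first is $i$, and uniform noise otherwise. An analyst who knows that the first coordinate is $i$ thus recovers the secret with certainty from the common refinement $D_i$. However, for every single common refinement, some such analyst succeeds with probability at most $\sqrt{2/p}$ (see the proof of Theorem 5).*

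### 1.1. Contribution

All bounds below are worst-case bounds over pairs of finite channels with $n$ secrets and at most $m$ outputs.

- We determine the number of outputs of the max-case supremum up to a constant factor, for each fixed $n\ge5$ and for unrestricted $n$ (Theorem 1).
- We define the *price* of an average-case supremum. For additive leakage, we show that it is bounded on both sides by the size of the max-case supremum, at the cost of one secret and two outputs (Theorem 2).
- We determine this price up to a constant factor for $n=3$, for each fixed odd $n\ge5$, and for unrestricted $n$. The lower bounds hold for locally differentially private channels (Theorem 3).
- For multiplicative leakage, with non-negative gains and unrestricted $m$, we show that the price is $\Theta(\sqrt n)$ (Theorem 4).
- We show that, on Example 1 with large $p$, trading safety for utility achieves essentially no more than choosing at random between $A$, $B$ and silence (Theorem 5).

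### 1.2. Related Work

The order $\sqsubseteq^{\rm avg}$ is Blackwell's order [4], written in the opposite direction. It is a lattice on two secrets and not on three or more [5]; see also [3]. These results are qualitative. We know of no earlier bounds on how well the missing suprema can be approximated.

The absence of a universally best mechanism is also known for privacy constraints [11]. For private release of a $K$-valued secret, a recent paper [12] finds the optimal competitive ratio $1/(2^{K-1}-1)$. Our price is the analogous quantity when the constraint is to refine two given channels. In contrast with that setting, our additive price is not bounded by any function of the number of secrets.

As [1] observes, a max-case supremum is an intersection of polytopes given by their vertices, and Tiwary [7] proved that computing such intersections is NP-hard. Exponential examples are folklore: for even $m$, two simplices with $m$ vertices can intersect in a hypersimplex with $\binom m{m/2}$ vertices. Theorem 1 raises the base from $2$ to the optimal $\varphi^2\approx2.618$. Its proof uses the upper bound theorem [8], the large shadows of Amenta and Ziegler [9], and the Cayley construction familiar from the study of Minkowski sums [10].

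In Theorem 4, maximising a product is Nash's idea [13], and a similar square-root bound is known for distortion in voting [14]. Our guessing tasks are classical analogues of state discrimination with post-measurement information [15].

### 1.3. Plan of the Paper

Section 2 gives the definitions. Section 3 treats the max-case supremum, Sections 4 and 5 treat additive and multiplicative leakage, and Section 6 concludes. The proofs are in Appendices A–C.

## 2. Preliminaries

### 2.1. Channels and Leakage

A channel $C$ is a row-stochastic matrix whose rows are indexed by a set $\mathcal X$ of $n$ secrets and whose columns $C_y$ are indexed by finitely many outputs. The columns sum to the all-ones vector $\mathbf 1$. The channel is $\varepsilon$-locally differentially private ($\varepsilon$-LDP) if $C_{x,y}\le e^\varepsilon C_{x',y}$ for all $x,x',y$.

An *adversary*, who may equally be a legitimate analyst, consists of a prior $\pi$ and a gain function $g(w,x)\ge0$ with finitely many actions $w$. Following [2], put

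$$V_g(\pi)=\max_w\sum_x\pi_xg(w,x),\qquad V_g[\pi,C]=\sum_y\max_w\sum_x\pi_xC_{x,y}\,g(w,x).$$

The additive leakage is $\mathcal L^+(C)=V_g[\pi,C]-V_g(\pi)$. The multiplicative leakage is $\mathcal L^\times(C)=V_g[\pi,C]/V_g(\pi)$, defined when $V_g(\pi)>0$. We write $V[\pi,C]=\sum_y\max_x\pi_xC_{x,y}$ for the probability of guessing the secret. We also write $t^+=\max(t,0)$ and $[k]=\{1,\dots,k\}$.

### 2.2. Refinement and Suprema

We have $A\sqsubseteq^{\rm avg}B$ if $B=AR$ for some channel $R$. Let $\mathcal U(A,B)$ be the set of common refinements of $A$ and $B$ in this order.

Let $H(C)$ be the convex hull of the posteriors of $C$ under the uniform prior. By [1], $A\sqsubseteq^{\max}B$ iff $H(B)\subseteq H(A)$, and the max-case suprema of $A$ and $B$ are the channels with hull $H(A)\cap H(B)$.

**Definition 1.** *The size $N(A,B)$ is the least number of outputs of a max-case supremum of $A$ and $B$.*

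**Definition 2.** *The additive price $\Lambda^+(A,B)$ is the infimum of the numbers $\lambda\ge1$ for which some $C\in\mathcal U(A,B)$ satisfies*

$$\mathcal L^+(D)\le\lambda\,\mathcal L^+(C)\quad\text{for all }D\in\mathcal U(A,B)\text{ and all adversaries.}$$

*The multiplicative price $\Lambda^\times(A,B)$ is defined in the same way from $\mathcal L^\times$.*

Both prices equal $1$ when an average-case supremum exists, in particular when $n=2$.

We write $N(n,m)$ and $\Lambda^+(n,m)$ for the worst-case values over pairs with $n$ secrets and at most $m$ outputs each. In $N(m)$ and $\Lambda^+(m)$ the number of secrets is unrestricted, and in $\Lambda^\times(n)$ the number of outputs is unrestricted. Duplicating a secret shows that the worst-case values are non-decreasing in $n$. For fixed $n$, implied constants may depend on $n$.

## 3. The Size of the Max-Case Supremum

A max-case infimum needs at most $2m$ outputs, since it suffices to take all the posteriors of both channels [1]. Suprema are similarly small for up to four secrets, but not beyond. Let $\varphi=(1+\sqrt5)/2$.

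**Theorem 1.**

1. *For $n\le4$, $N(n,m)\le8m$.*
2. *For fixed $n\ge5$, $N(n,m)=\Theta(m^{2\lfloor(n-1)/2\rfloor})$.*
3. *$N(m)=\Theta(\varphi^{2m}/\sqrt m)$.*

The growth thus jumps from linear to quartic when a fifth secret is added. The lower bounds apply unconditionally to any algorithm that writes down the matrix of a supremum.

## 4. The Price for Additive Leakage

Our next result says that the two orders face essentially the same obstruction. What the max-case order pays in outputs, the average-case order pays in utility.

**Theorem 2.** *For $n\ge2$ and $m\ge3$,*

$$\tfrac12N(n-1,m-2)\ \le\ \Lambda^+(n,m)\ \le\ 2N(n+1,m+1).$$

Intuitively, each output of $A$ or $B$ is a resource that a post-processing must divide among its own outputs. The lower bound uses one extra secret to make many analysts compete for a single output of $B$. The upper bound assigns costs to the resources and shows that, whatever the costs, the vertices of one intersection of polytopes serve every analyst.

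Further constructions close the gap when $n$ is odd.

**Theorem 3.**

1. *For $m\ge6$, $(m-5)/2\le\Lambda^+(3,m)\le16(m+1)$.*
2. *For fixed odd $n\ge5$, $\Lambda^+(n,m)=\Theta(m^{n-1})$.*
3. *$\Lambda^+(m)=\Theta(\varphi^{2m}/\sqrt m)$.*

*For every $\varepsilon>0$, the lower bounds hold with both channels $\varepsilon$-LDP and with adversaries that have a uniform prior and two actions.*

In particular, no constant factor turns $\sqsubseteq^{\rm avg}$ into a lattice, even on three secrets.

## 5. The Price for Multiplicative Leakage

### 5.1. Exact Safety

The ratios in Theorem 3 may compare very small leakages. We now turn to losses that are large in absolute terms. Since $1\le\mathcal L^\times\le n$, the bound $\Lambda^\times(n)\le n$ is trivial.

**Theorem 4.** *$\Lambda^\times(n)=\Theta(\sqrt n)$. More precisely:*

1. *Every pair $A,B$ has a common refinement $C$ with $\mathcal L^\times(D)^2\le n\,\mathcal L^\times(C)$ for all $D\in\mathcal U(A,B)$ and all adversaries. Hence $\Lambda^\times(n)\le\sqrt n$.*
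2. *For every $k\ge2$, there are channels $A,B$ on $O(k^2)$ secrets, priors $\pi^1,\dots,\pi^k$, and $D_1,\dots,D_k\in\mathcal U(A,B)$ with $V[\pi^i,D_i]=1$, such that every $C\in\mathcal U(A,B)$ has $\sum_iV[\pi^i,C]\le3$.*

Let $\delta(C,D)$ be the supremum of $V_g[\pi,D]-V_g[\pi,C]$ over adversaries with gains in $[0,1]$. This is Le Cam's deficiency [18], up to normalisation.

**Corollary 1.** *The worst-case value of $\inf_{C\in\mathcal U(A,B)}\sup_{D\in\mathcal U(A,B)}\delta(C,D)$ over pairs on $n$ secrets is $1-\Theta(n^{-1/2})$.*

### 5.2. Approximate Safety

One might hope to recover utility by allowing $C$ to be slightly less safe than $A$ and $B$. For an arbitrary channel $C$, consider the three errors

$$\alpha=\delta(A,C),\qquad\beta=\delta(B,C),\qquad\gamma=\sup_{D\in\mathcal U(A,B)}\delta(C,D).$$

Any three non-negative error bounds with sum $1$ can be met trivially: run $B$, run $A$, or output a constant, with these respective probabilities, and reveal the choice. In general, almost nothing better is possible.

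**Theorem 5.** *For the channels of Example 1, every channel $C$ has $\alpha+\beta+\gamma\ge1-\sqrt{2/p}$.*

## 6. Conclusions

The lattice theorem for max-case refinement cannot be strengthened to give either suprema of polynomial size or constant-factor suprema in the average case. Two secrets are the only non-trivial case in which the additive price is bounded independently of the number of outputs.

We have not determined the exponent of $\Lambda^+(n,m)$ for fixed even $n\ge4$. Our results place it between $n-2$ and $n$ for even $n\ge6$, and between $1$ and $4$ for $n=4$.

## Appendix A. Proofs of the Results about the Max-Case Supremum

We use the following published results.

- **Upper bound theorem [8].** A polytope of dimension $d\ge1$ with $f$ facets has at most $\binom{f-\lceil d/2\rceil}{\lfloor d/2\rfloor}+\binom{f-\lfloor d/2\rfloor-1}{\lceil d/2\rceil-1}$ vertices. For fixed $d$, a polytope in $\mathbb R^d$ with $m$ vertices has $O(m^{\lfloor d/2\rfloor})$ faces.
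- **Large shadows [9].** There are 4-polytopes with at most $M$ facets that have a planar projection with $\Omega(M^2)$ vertices. By polarity, there are 4-polytopes with at most $M$ vertices that have a planar section, through an interior point, with $\Omega(M^2)$ vertices.

**Lemma A1.** *$N(n,m)$ is the largest number of vertices of $P\cap Q$, over polytopes $P,Q\subset\mathbb R^{n-1}$ with at most $m$ vertices each. The maximum is attained by a pair whose relative interiors meet.*

**Proof.** The uniform distribution lies in the relative interior of every $H(C)$. Conversely, suppose that it is a convex combination $\sum_ya_y\sigma^y$, with all $a_y>0$, of the vertices $\sigma^y$ of a polytope in the simplex. Then the columns $na_y\sigma^y$ form a channel with this polytope as its hull. Hence $N(A,B)$ is the number of vertices of $H(A)\cap H(B)$.

Given intersecting $P$ and $Q$, choose $o$ in the relative interior of $P\cap Q$. Replace each polytope by its face that has $o$ in its relative interior. This leaves the intersection unchanged. An affine embedding now sends $o$ to the uniform distribution and both polytopes into the simplex. □

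**Lemma A2.** *Let $K\subset\mathbb R\times\mathbb R^{d-1}$ be a full-dimensional polytope with $\nu$ vertices. Let $k\ge0$, $M\ge2$ and $\rho>0$. For $i\in[M]^k$, put*

$$\xi_i=(-\rho\|i\|_2^2,\,0,\,i)\in\mathbb R\times\mathbb R^{d-1}\times\mathbb R^k,\qquad\Pi=\operatorname{conv}\{\xi_i\}.$$

*There is a polytope $\widehat K\subset\mathbb R^{d+k}\times\mathbb R^k$ with at most $\nu+kM$ vertices whose section by $\mathbb R^{d+k}\times\{0\}$ is $(K\times\{0\})+\Pi$. Interior points of this section are interior points of $\widehat K$.*

**Proof.** Put $\Pi_0=K\times\{0\}$ and $\Pi_h=\operatorname{conv}\{(-\rho a^2,0,ae_h):a\in[M]\}$ for $h\in[k]$. Then $\Pi=\Pi_1+\dots+\Pi_k$. Choose affinely independent $f_0,\dots,f_k\in\mathbb R^k$ with sum zero, and let

$$\widehat K=(k+1)\operatorname{conv}\bigcup_{h=0}^k(\Pi_h\times\{f_h\}).$$

A convex combination has last component zero iff it gives weight $1/(k+1)$ to each of these sets. This identifies the section. The last claim holds because the section has dimension $d+k$ and the projection of $\widehat K$ to the last factor has $0$ in its interior. □

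We denote the coordinates in Lemma A2 by $(x,y,s,t)\in\mathbb R\times\mathbb R^{d-1}\times\mathbb R^k\times\mathbb R^k$. The affine functions $h_i=x+2\rho\langle i,s\rangle-\rho\|i\|_2^2$ satisfy

$$h_i(\xi_{i'})=-\rho\|i-i'\|_2^2.\tag{A1}$$

**Lemma A3.** *Fix $r\ge2$. There is a polytope $P\subset\mathbb R^r\times\mathbb R^r$ with $O(M)$ vertices and $0$ in its interior, such that $F=\{w:(w,0)\in P\}$ has $\Omega(M^r)$ vertices.*

**Proof.** Take a 4-polytope $K$ with a large planar section $K\cap E_0$ as above. Choose coordinates so that $E_0$ is the $(x,y_1)$-plane. After changing the sign of $x$ if necessary, at least half of the vertices $v$ of the section are unique maximisers of a form $x+\theta_vy_1$.

Apply Lemma A2 with $k=r-2$ and $\rho=1$. The $r$-dimensional space $E=E_0\times\mathbb R^k\times\{0\}$ meets the interior of $\widehat K\subset\mathbb R^{2r}$. Since $\Pi\subset E$, it cuts $\widehat K$ in $(K\cap E_0)+\Pi$. By (A1), $v+\xi_i$ is the unique maximiser of $h_i+\theta_vy_1$ on this set. This gives $\Omega(M^2M^{r-2})$ vertices. An affine change of coordinates completes the proof. □

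**Lemma A4.** *Let $K,P\subset\mathbb R^r\times\mathbb R^r$ be closed convex sets with $0$ in their interiors. Suppose that $K_0=\{z:(z,0)\in K\}$ and $F=\{w:(w,0)\in P\}$ are bounded. As $\eta\downarrow0$, the sets*

$$\{(z,w):(z,\eta w)\in K\}\cap\{(z,w):(w,\eta z)\in P\}$$

*converge to $K_0\times F$ in Hausdorff distance.*

**Proof.** Write $\|\cdot\|_K$ for the gauge of $K$, which is finite and continuous. The intersection has gauge $\max(\|(z,\eta w)\|_K,\|(w,\eta z)\|_P)$. On the unit sphere this converges uniformly to the gauge of $K_0\times F$, which is positive there. □

**Proof of Theorem 1.** We use Lemma A1 throughout.

*Part 1.* By Euler's formula, a polytope of positive dimension in $\mathbb R^3$ has at most twice as many facets as vertices, and conversely. So $P\cap Q$ has at most $4m$ facets and at most $8m$ vertices.

*Part 2.* Put $r=\lfloor(n-1)/2\rfloor$. A vertex of $P\cap Q$ is the only common point of the faces of $P$ and $Q$ that contain it in their relative interiors. There are $O(m^{2r})$ pairs of faces.

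For the lower bound, apply Lemma A4 with $K=P$ from Lemma A3 and $M=\Theta(m)$. The limit $F\times F$ has $\Omega(m^{2r})$ vertices. A limit of polytopes with at most $\nu$ vertices has at most $\nu$ vertices, so the intersection has $\Omega(m^{2r})$ vertices for small $\eta$.

*Part 3.* Let $\Gamma_m=\max_k\binom{2m-k}{k}=\max_j\binom{m+j}{2j}$. The ratio of consecutive terms shows that the maximum occurs at $j=m/\sqrt5+O(1)$. Stirling's formula then gives $\Gamma_m=\Theta(\varphi^{2m}/\sqrt m)$.

Consider the pairs consisting of a convex combination of the vertices of $P$ and one of the vertices of $Q$ that represent the same point. They form a polytope with at most $2m$ facets, which projects onto $P\cap Q$. The upper bound theorem gives $N(m)\le2\Gamma_m$.

For the lower bound, fix $0\le j\le m-2$, and put $d=2j+2$ and $\mu(t)=(t,\dots,t^d)$. Let $P$ and $Q$ be the convex hulls of the points $\mu(t)$ for odd and for even $t\in[2m]$, respectively. Consider the sets $I\subseteq[2m]$ of size $d+2$ that contain $1,2,3,4$ and whose elements, in increasing order, alternate in parity. Their remaining elements are $4+h+2c_h$ for $h\in[2j]$, with integers $0\le c_1\le\dots\le c_{2j}\le m-2-j$. So there are $\binom{m-2+j}{2j}$ such sets.

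The polynomial

$$(t-1)(t-3)\prod_{i\in I,\ i>4,\ i\text{ odd}}(t-i)^2$$

has degree $d$. It is non-negative on odd integers, and its zeros are the odd elements of $I$. These elements therefore span a face of $P$. Using $(t-2)(t-4)$ in the same way, the even elements span a face of $Q$.

Up to scaling, the points $\mu(i)$, $i\in I$, have exactly one affine dependence. Its coefficients $1/\prod_{h\in I\setminus\{i\}}(i-h)$ alternate in sign. Hence the two faces meet in exactly one point, which lies in both relative interiors. This point is a vertex of $P\cap Q$, and it determines $I$. Maximising over $j$ gives $N(m)\ge\Gamma_{m-2}$. □

## Appendix B. Proofs of the Results about Additive Leakage

We use three elementary facts.

**(F1)** For each adversary there is a non-negative, convex, positively homogeneous function $\Psi$ with $\mathcal L^+(C)=\sum_y\Psi(C_y)$. Indeed, if $w_0$ is optimal for the prior, take $\Psi(c)=\max_w\sum_x\pi_xc_x(g(w,x)-g(w_0,x))$.

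**(F2)** If $\ell(c)=\sum_x\ell_xc_x$ and $\ell(\mathbf 1)\le0$, then $\ell^+$ is such a function. Take the uniform prior, $g(0,x)=L$ and $g(1,x)=L+n\ell_x$, with $L$ large.

**(F3)** Suppose that $u^h,v^h\ge0$, $Au^h=Bv^h$, $\sum_hu^h\le\mathbf 1$ and $\sum_hv^h\le\mathbf 1$. Then the vectors $Au^h$, together with $\mathbf 1-\sum_hAu^h$, are the columns of a common refinement.

**Proof of Theorem 2, upper bound.** Put $N=N(n+1,m+1)$. Call a finite list of pairs $(u^h,v^h)\ge0$ with $Au^h=Bv^h$ *sufficient* if

$$\mathcal L^+(D)\le\sum_h\Psi(Au^h)$$

for all $D\in\mathcal U(A,B)$ and all adversaries. Its *load* is $\sum_h(u^h,v^h)$. Scaling and concatenating lists shows that the loads of sufficient lists form a convex set $Z$.

Let $\omega=(\omega^A,\omega^B)$ be a strictly positive probability vector on the disjoint union of the two output sets. We claim that $\langle\omega,z\rangle\le2N$ for some $z\in Z$. Put

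$$P=\{Au:u\ge0,\ \langle\omega^A,u\rangle\le1\},\qquad Q=\{Bv:v\ge0,\ \langle\omega^B,v\rangle\le1\}.$$

These are polytopes in $\mathbb R^n$ with at most $m+1$ vertices each. By Lemma A1, $P\cap Q$ has at most $N$ vertices. Write them as $c^h=Au^h=Bv^h$, with $u^h,v^h\ge0$ and $\langle\omega,(u^h,v^h)\rangle\le2$.

For $D=AR=BR'$, the numbers $\theta_o=\langle\omega,(R_o,R'_o)\rangle$ sum to $1$ over the outputs $o$ of $D$, and $D_o\in\theta_o(P\cap Q)$. By (F1),

$$\mathcal L^+(D)\le\sum_o\theta_o\max_h\Psi(c^h)\le\sum_h\Psi(c^h).$$

So the list is sufficient, which proves the claim.

Now fix $\lambda>2N$. If $Z$ missed the open set where all coordinates are below $\lambda$, separation would give a probability vector $\omega$ with $\langle\omega,z\rangle\ge\lambda$ on $Z$. Since loads are non-negative, mixing $\omega$ with a little of the uniform vector would contradict the claim. So some sufficient list has load at most $\lambda\mathbf 1$. Divide it by $\lambda$ and apply (F3). The resulting channel $C$ satisfies $\mathcal L^+(D)\le\lambda\mathcal L^+(C)$ as required. □

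All the lower bounds use one construction. For a polytope $Q\subset\mathbb R^d$ and a vector $q\ne0$, define

$$Q^\uparrow=Q+\mathbb R_{\ge0}\,q,\qquad\tau(z)=\min\{\theta\ge0:z-\theta q\in Q\}\quad(z\in Q^\uparrow).$$

The function $\tau$ is polyhedral, and hence continuous on $Q^\uparrow$.

A *cap system of size $k$* for a compact set $S$ and a function $\tau\ge0$ consists of points $z_1,\dots,z_k\in S$ and affine functions $\ell_1,\dots,\ell_k$ such that:

- **(a)** $\ell_j(z_j)>\tau(z_j)$ for every $j$;
- **(b)** $\sum_{j\in J}\ell_j(z)<2\tau(z)$ for every $z\in S$ and every non-empty $J\subseteq[k]$.

Equivalently, (b) says that every $\ell_j$ is negative where $\tau=0$, and that $\sum_j\ell_j^+<2\tau$ where $\tau>0$. Together, (a) and (b) force $\tau(z_j)>0$.

**Lemma A5.** *Let $P,Q\subset\mathbb R^d$ be polytopes with at most $m$ and $m-1$ vertices, respectively, whose relative interiors meet. If $(P\cap Q^\uparrow,\tau)$ has a cap system of size $k$, then $\Lambda^+(d+1,m)\ge k/2$. For every $\varepsilon>0$, this is witnessed by $\varepsilon$-LDP channels and by two-action adversaries with uniform prior.*

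**Proof.** Write $\bar z=(1,z)$ for points $z$, put $\bar q=(0,q)$, and extend each $\ell_j$ to a linear form on $\mathbb R^{d+1}$. Let $a_i$ and $b_i$ be the vertices of $P$ and $Q$. The vector $c^j=\bar z_j/\tau(z_j)$ satisfies $\ell_j(c^j)>1$, and it has representations

$$c^j=\sum_iu^j_i\bar a_i=\bar q+\sum_iv^j_i\bar b_i,\qquad u^j,v^j\ge0.$$

By (b) and homogeneity, for every $\theta\ge0$,

$$c\in\operatorname{cone}\{\bar a_i\}\cap(\theta\bar q+\operatorname{cone}\{\bar b_i\})\quad\Longrightarrow\quad\sum_j\ell_j(c)^+\le2\theta.\tag{A2}$$

Let $o$ lie in both relative interiors. Then $\ell_j(\bar o)<0$, and $\bar o$ is a strictly positive combination of the $\bar a_i$ and also of the $\bar b_i$. For large $L$, the vector $e=c^1+L\bar o$ therefore satisfies $\ell_j(e)\le0$ and

$$e=\sum_iu_i\bar a_i=\bar q+\sum_iv_i\bar b_i,\qquad u_i>u_i^j,\quad v_i>v_i^j\quad\text{for all }i,j.$$

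The linear forms that are strictly positive on all of $\bar a_i,\bar b_i,\bar q$ form a non-empty open set. Choose a basis of the dual space in this set, scale each member to take the value $1$ at $e$, and use these forms as coordinates. Then $e=\mathbf 1$. The vectors $u_i\bar a_i$ are the columns of a channel $A$, and $\bar q$ and the $v_i\bar b_i$ are the columns of a channel $B$. If the forms are chosen close enough to each other, both channels are $\varepsilon$-LDP.

By (F3), the channel $D_j$ with columns $c^j$ and $\mathbf 1-c^j$ is a common refinement. The adversary given by $\ell_j$ and (F2) has leakage $\mathcal L_j^+(D_j)>1$. On the other hand, for any $C=AR=BR'$, applying (A2) to each column gives

$$\sum_j\mathcal L_j^+(C)\le2\sum_yR'_{\bar q,y}=2.$$

So $\mathcal L_j^+(C)\le2/k$ for some $j$. □

**Proof of Theorem 2, lower bound.** By Lemma A1, there are polytopes $P_0,Q_0\subset\mathbb R^{n-2}$, each with at most $m-2$ vertices and with $0$ in its relative interior, whose intersection has $k=N(n-1,m-2)$ vertices. Put

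$$P=\operatorname{conv}\big(P_0\times\{1\},(0,-1)\big),\quad Q=\operatorname{conv}\big(Q_0\times\{0\},(0,-1)\big),\quad q=(0,1).$$

Both relative interiors contain $(0,-1/2)$. The polytope $S=P\cap Q^\uparrow$ has the face $(P_0\cap Q_0)\times\{1\}$, on which $\tau=1$.

For each vertex $z_j$ of this face, choose an affine function $\chi_j$ that is non-negative on $S$ and vanishes on $S$ only at $z_j$. Put $\ell_j=3/2-L\chi_j$. For large $L$, the sets $S\cap\{\ell_j\ge0\}$ are disjoint, and $\tau>3/4$ on them. This is a cap system of size $k$, and Lemma A5 applies. □

**Proof of Theorem 3.** Theorems 1 and 2 give part 3 and the upper bounds in parts 1 and 2. Every lower bound comes from Lemma A5, which gives the final assertion. It remains to construct two cap systems.

*Three secrets.* For $M\ge1$, define on $[-1,M+1]$

$$\ell_j(x)=6^j(x-j)\quad(j\in[M]),\qquad f(x)=\tfrac23\Big(x+\sum_{j=1}^M\ell_j(x)^+\Big).$$

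The function $f$ is convex and increasing, with $f(0)=0$. The polygon

$$Q_0=\{(x,y):-1\le x\le M+1,\ -f(M+1)-1\le y\le-f(x)\}$$

has $M+4$ vertices and contains $(-1/2,0)$ in its interior. Take $P=[-1,M+1]\times\{0\}$ and $q=(0,1)$. Then $\tau(x,0)=f(x)^+$.

For $x\le0$ every $\ell_j(x)$ is negative, and for $x>0$ we have $\sum_j\ell_j(x)^+<2f(x)$. This proves (b). Condition (a) holds at $z_j=(j+1,0)$, because

$$f(j+1)<\tfrac23\,6^j\sum_{h\ge0}(h+1)6^{-h}=\tfrac{24}{25}\,6^j<\ell_j(j+1).$$

Lemma A5 with $M=m-5$ proves part 1.

*Odd $n=2r+1$, with $r\ge2$.* Apply Lemma A2 to the polygon $Q_0$, with $k=r-1$ and $\rho=2(M+1)$. This gives $Q\subset\mathbb R^{2r}$ with $O(M)$ vertices. Let $q$ be the unit vector in the $y$-direction.

The space $E=\{y=0,\ t=0\}$ has dimension $r$ and coordinates $(x,s)$, and it meets the interior of $Q$. The set $S_0=Q^\uparrow\cap E$ consists of the points

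$$z=(x',0)+\xi,\qquad x'\in[-1,M+1],\quad\xi\in\Pi,$$

and $\tau(z)$ is the minimum of $f(x')^+$ over these representations.

Fix a minimising representation of $z$. By (A1), $h_i(z)\le x'$ for all $i$, and $h_i(z)+h_{i'}(z)\le2x'-\rho\le0$ for $i\ne i'$. So at most one $h_i(z)$ is positive. Each $\ell_j$, viewed on all of $\mathbb R$, is increasing and is negative on $(-\infty,0]$. Hence the $M^r$ functions $\ell_{j,i}=\ell_j\circ h_i$ inherit (b) from the three-secret system. They satisfy (a) at $z_{j,i}=(j+1,0)+\xi_i$, where $h_i=j+1$ and $\tau\le f(j+1)$.

Next, take $P$ and $F$ from Lemma A3. For each vertex $v$ of $F$, choose an affine function $\chi_v$ that is non-negative on $F$ and vanishes on $F$ only at $v$. On $S_0\times F$, consider the functions

$$\ell_{j,i}(z)-L\chi_v(w).$$

For large $L$, at each point at most one $v$ contributes positive values. Together with the points $(z_{j,i},v)$, these functions therefore form a cap system of size $\Omega(M^{2r})$ for $S_0\times F$ and the function $(z,w)\mapsto\tau(z)$.

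Finally, move the origin to a point of $E$ interior to $Q$, and identify the ambient space with $E\times\mathbb R^r$. Let $Q_\eta$ and $q_\eta$ be the preimages of $Q$ and $q$ under $(z,w)\mapsto(z,\eta w)$. Let $P_\eta$ be the preimage of $P$ under $(z,w)\mapsto(w,\eta z)$. Both polytopes have $0$ in their interiors, and the function associated with $(Q_\eta,q_\eta)$ is $\tau_\eta(z,w)=\tau(z,\eta w)$.

By Lemma A4, $S_\eta=P_\eta\cap Q_\eta^\uparrow$ converges to $S_0\times F$. Conditions (a) and (b) are strict, the limit is compact, and $\tau$ is continuous. So for small $\eta$ the same affine functions, with nearby points, form a cap system for $(S_\eta,\tau_\eta)$. Lemma A5 with $M=\Theta(m)$ gives $\Lambda^+(n,m)=\Omega(m^{n-1})$. □

## Appendix C. Proofs of the Results about Multiplicative Leakage and Approximate Safety

**Proof of Theorem 4, part 1.** The common refinements with output set $\mathcal X$ form a compact convex set, which contains the uniform channel. Choose $C$ in this set to maximise $\prod_xs_x$, where $s_x=C_{x,x}$. Then every $s_x$ is positive. First-order optimality shows that the diagonal $s'$ of any other member satisfies

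$$\sum_xs'_x/s_x\le n.\tag{A3}$$

Fix an adversary and $D\in\mathcal U(A,B)$. After post-processing, we may assume that $D$ outputs an optimal action. Then $V_g[\pi,D]=\sum_x\pi_xv_x$, where $v_x=\sum_wD_{x,w}\,g(w,x)$.

Since $\sum_x\pi_xg(w,x)\le V_g(\pi)$ for every $w$, there is a channel $R$ from actions to $\mathcal X$ with $R_{w,x}\ge\pi_xg(w,x)/V_g(\pi)$. Applying (A3) to $DR$ gives

$$\sum_x\pi_xv_x/s_x\le nV_g(\pi).$$

Since gains are non-negative, we also have

$$V_g[\pi,C]\ge\sum_x\pi_xs_x\max_wg(w,x)\ge\sum_x\pi_xs_xv_x.$$

The Cauchy–Schwarz inequality now gives $V_g[\pi,D]^2\le nV_g(\pi)V_g[\pi,C]$, which is the claim. As $\mathcal L^\times(C)\ge1$, it follows that $\mathcal L^\times(D)\le\sqrt n\,\mathcal L^\times(C)$. □

For the lower bound we use two further published results.

- **Feige's inequality [16].** If $X$ is a sum of independent non-negative random variables, each with mean at most $1$, then $\Pr[X<\mathbb EX+1]\ge1/13$.
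- **Net theorem [17].** For a family of events of VC dimension at most $d$ in a finite probability space, and $0<\theta<1/2$, some set of $O((d/\theta)\log(1/\theta))$ points meets every event of the family that has probability at least $\theta$.

**Lemma A6.** *For $k\ge2$, there is a set $\Omega\subseteq[k]^k$ of size $O(k^2)$ with the following property. Suppose that $h\in\mathbb R^{k\times k}$ has zero row sums and entries at least $-1$, and that $\sum_ih_{i,y_i}\ge-1$ for all $y\in\Omega$. Then $\sum_i\max_ah_{i,a}<2(k-1)$.*

**Proof.** Let $h$ have zero row sums, entries at least $-1$, and $\sum_i\max_ah_{i,a}\ge2(k-1)$. Let $a_i$ maximise row $i$, and draw $y$ uniformly from $[k]^k$. The event that $y_i\ne a_i$ for all $i$ has probability $(1-1/k)^k\ge1/4$.

Conditioned on this event, the variables $1+h_{i,y_i}$ are independent and non-negative. Their means $1-h_{i,a_i}/(k-1)$ are at most $1$ and sum to at most $k-2$. By Feige's inequality, the unconditional probability of $\sum_ih_{i,y_i}<-1$ is therefore at least $1/52$.

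If $y$ is encoded as a zero-one matrix, these events are half-spaces of $\mathbb R^{k^2}$. They thus have VC dimension at most $k^2+1$. Take $\Omega$ to be a net for $\theta=1/52$. □

**Proof of Theorem 4, part 2.** Let $\mathcal Y$ be the disjoint union of $[k]^2$ and $\Omega$. Let $\mathcal T\subseteq\mathbb R^{\mathcal Y}$ be the space of functions

$$u(i,a)=b+h_{i,a},\qquad u(y)=b+\sum_ih_{i,y_i}\quad(y\in\Omega),$$

where $b\in\mathbb R$ and $h$ has zero row sums. This space contains $\mathbf 1$. Let $\sigma$ be the uniform distribution on $\mathcal Y$. Choose a basis $w^1,\dots,w^r$ of $\mathcal T^\perp$, scaled so that each $\sigma+w^j$ is a distribution.

The secrets are the elements of $\mathcal Y$ together with $r$ further secrets, so there are $O(k^2)$ of them. On a secret in $\mathcal Y$, both channels output that secret. On the $j$th further secret, $A$ samples from $\sigma$ and $B$ samples from $\sigma+w^j$. Thus $AR=BR'$ iff $R=R'$ and every column of $R$ lies in $\mathcal T$.

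Let $\pi^i$ be uniform on $\{i\}\times[k]$. For $a\in[k]$, take $b=1/k$ and $h_{i,a'}=\mathbb 1[a'=a]-1/k$, with all other rows of $h$ zero. The resulting function is $\mathbb 1[a'=a]$ on row $i$, is $1/k$ on the other rows, and is $\mathbb 1[y_i=a]$ on $\Omega$. These $k$ functions are non-negative and sum to $\mathbf 1$. They define a common refinement $D_i$ with $V[\pi^i,D_i]=1$.

Now let $C=AR$ be any common refinement, and let $u$ be a column of $R$, with parameters $b$ and $h$. The number $b$ is the mean of $u$ on $[k]^2$. So these numbers are non-negative and sum to $1$ over the columns. If $b>0$, then Lemma A6 applies to $h/b$ and gives

$$\sum_i\max_au(i,a)\le3kb.$$

If $b=0$, then $u$ vanishes on $[k]^2$ and the same bound holds. Summing over the columns and dividing by $k$ gives $\sum_iV[\pi^i,C]\le3$.

Hence $\Lambda^\times(A,B)\ge k/3$. Monotonicity in $n$ gives $\Lambda^\times(n)=\Omega(\sqrt n)$. □

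**Proof of Corollary 1.** For gains in $[0,1]$, the channel of part 1 has $V_g[\pi,D]-V_g[\pi,C]\le(1-n^{-1/2})V_g[\pi,D]\le1-n^{-1/2}$. In part 2, every common refinement has $\delta(C,D_i)\ge1-3/k$ for some $i$. □

**Proof of Theorem 5.** Here $n=p^2$. Let $\pi$ be uniform, and let $g$ range over $[0,1]$-valued gains whose actions are the outputs $o$ of $C$. The minimax theorem gives

$$\min_R\frac1n\sum_{x,o}(C-AR)_{x,o}^+=\max_g\Big(\frac1n\sum_{x,o}C_{x,o}\,g(o,x)-V_g[\pi,A]\Big)\le\alpha.$$

Choose a minimising channel $R$ and put $A'=AR$. Choose $B'=BR'$ in the same way for $\beta$. Entrywise,

$$C\le(C-A')^++(C-B')^++\min(A',B').\tag{A4}$$

The columns of $A$ and $B$ are indicator vectors of curves, divided by $p$. A line and a parabola share at most two points. Hence

$$\langle A'_o,B'_o\rangle\le2r_or'_o/p^2,$$

where $r_o$ and $r'_o$ are the column sums of $R$ and $R'$. There are $p^2$ curves of each kind, so $\sum_or_o=\sum_or'_o=n$.

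Let $\pi^i$ be uniform on $\{i\}\times\mathbb F_p$. Let $G_o$ contain one maximiser of $C_o$ from each of these $p$ vertical lines. By the Cauchy–Schwarz inequality,

$$\sum_{x\in G_o}\min(A'_{x,o},B'_{x,o})\le\sqrt{p\,\langle A'_o,B'_o\rangle}\le\sqrt{2/p}\;\frac{r_o+r'_o}2.$$

Together with (A4), this gives

$$\frac1p\sum_iV[\pi^i,C]=\frac1n\sum_o\sum_{x\in G_o}C_{x,o}\le\alpha+\beta+\sqrt{2/p}.$$

For a common refinement we have $\alpha=\beta=0$, which gives the claim in Example 1. In general, since $V[\pi^i,D_i]=1$ for every $i$, the left-hand side is at least $1-\gamma$. □
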